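# The Optimal Error of Cycle-Based Approachability with Boltzmann Policies in Uniformly Ergodic Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a long-run average reward vector can be kept to a convex target set, against an adversarial disturbance, by a controller that holds one policy of a $d$-parameter Boltzmann class for cycles of at least $L$ steps. The known guarantee for this architecture retains two terms after perfect learning: the error $\varepsilon_{\mathrm{approx}}$ of the class in Blackwell's condition, and a return-set error of order $1/L$. We consider uniformly ergodic games with Borel states, finite actions, bounded rewards and features, and a compact convex parameter set. A controller that knows the model can remove the second term. No controller of this form can reduce the first by more than a constant times $(d/L)\log(1+L/d)$, even if it draws its parameters in secret. The constant depends only on the reward bound, the range of the logits and the ergodicity constants. For each $d$ we construct a game that attains this order at every $L$. For independent and identically distributed states we also find the sharp worst-case constant: as $L\to\infty$, the reduction is $d\log L/(2L)$ times the range of the reward over the controller's actions.

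## 1. Introduction

A controller with several objectives, such as comfort and energy use in a building, can be asked to keep its average reward vector near a target set $T$ whatever the disturbance does. Blackwell (1956) showed that in a repeated game a convex target can be approached exactly when every half-space containing it can. Shimkin and Shwartz (1993), Mannor and Shimkin (2004), Milman (2006) and Kalathil et al. (2017) developed the theory for stochastic games. On a continuous state space, the controller is usually confined to a parametric class. Misra, Wiśniewski and Bujorianu (2025) use a Boltzmann class with $d$ parameters, and change the parameter only between cycles of at least $L$ steps that end in a return set $C$. Their Corollary 9 bounds the limiting distance to $T$ by two learning errors plus
$$\varepsilon_{\mathrm{approx}}+H_C/L .$$
Here $\varepsilon_{\mathrm{approx}}$ is the amount by which the class misses Blackwell's condition, and $H_C$ is the span of the relative value functions on $C$. They name the removal of $\varepsilon_{\mathrm{approx}}$ as a goal for future work.

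Blackwell's converse does not show that this term is unavoidable. The policy class need not be convex, so a controller that draws its parameter in secret confronts the disturbance with a mixture of policies that may lie outside the class. This advantage lasts until the disturbance has inferred the parameter from the observed actions.

The closest earlier work concerns the value of private information. In repeated games with finitely many types, the error term after $L$ stages is $O(L^{-1/2})$ (Aumann and Maschler, 1995). This order is attained, while certain smooth games have order $(\log L)/L$ (Zamir, 1972; Mertens et al., 2015, Ch. V). Entropy bounds on the value of secrecy appear in Neyman and Okada (2000), Gossner and Vieille (2002) and Gossner (2011). A $d$-dimensional parameter leaks about $\frac d2\log L$ nats in $L$ steps (Rissanen, 1984; Clarke and Barron, 1990), so the usual route through Pinsker's inequality suggests an advantage of order $\sqrt{d\log L/L}$. We show that the true order is the square of this. We assume no smoothness of the value, and the state may be controlled by both players.

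*Contributions*: Let $\varepsilon^\star(L)$ be the best limiting distance that any controller with this architecture can guarantee. Firstly, for uniformly ergodic games with bounded rewards and features and a compact convex parameter set, Theorem 8 gives
$$\varepsilon_{\mathrm{approx}}-K R_{\max}\frac dL\log\Big(1+\frac Ld\Big)\le\varepsilon^\star(L)\le\varepsilon_{\mathrm{approx}},$$
where $K$ depends only on the logit range and the ergodicity constants. Secondly, Theorem 11 attains the order of the correction for all $d$ and $L$, in games that satisfy every assumption of Misra et al. (2025). Thirdly, Theorems 10 and 11 identify the sharp worst-case constant $1/2$ when the states are independent and identically distributed. Lastly, Remark 12 shows that the order $L^{-1/2}$ returns if the parameter set is not convex.

## 2. Problem formulation

*Notation*: $D(a,T)$ is the Euclidean distance from $a$ to $T$, and $\Pi_T(a)$ is the projection. For a function $f$ and a measure $\rho$, we write $\rho(f)=\int f\,d\rho$ and $\mathrm{sp}(f)=\sup f-\inf f$. $\mathrm{KL}$ is relative entropy, $\mathrm{TV}$ is total variation distance, and logarithms are natural. We use the Donsker–Varadhan inequality: for probability laws $Q,Q'$ and bounded $Z$,
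$$\mathbb E_Q Z\le \mathrm{KL}(Q\|Q')+\log \mathbb E_{Q'}e^{Z}.\tag{1}$$

The game has a Borel state space $X$, finite action sets $U^1,U^2$, a transition kernel $P(\cdot\mid x,u^1,u^2)$, a measurable reward $\mathbf R(x,u^1,u^2)\in\mathbb R^k$, and a fixed initial distribution. At time $t$ both players see the *public history*, which consists of $x_t$ and all earlier states and actions. They then act simultaneously. Let $\mathbf r_t$ be the reward and $\bar{\mathbf r}_t=\frac1t\sum_{s<t}\mathbf r_s$. Player 1 uses the Boltzmann policies
$$\pi_\theta(u\mid x)\propto\exp\langle\theta,\phi(x,u)\rangle,\qquad\theta\in\Theta\subset\mathbb R^d,$$
with the exploration parameter absorbed into $\phi$. Given a measurable set $C\subset X$ and an integer $L\ge1$, the cut times are
$$\tau_0=0,\qquad\tau_n=\min\{t\ge\tau_{n-1}+L: x_t\in C\}.$$

**Definition 1.** An *$L$-cycle strategy* chooses a parameter $\theta\in\Theta$ at every cut time and plays $\pi_\theta$ until the next one. The choice may use the model, the entire past and private randomization, and it is not shown to Player 2. The strategy *$\varepsilon$-approaches* $T$ if $\limsup_tD(\bar{\mathbf r}_t,T)\le\varepsilon$ almost surely, for every strategy of Player 2. The *optimal error* $\varepsilon^\star(L)$ is the infimum of the $\varepsilon$ for which such a strategy exists.

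This covers the algorithm of Misra et al. (2025), with any replacement of its actor, critic or direction update. We write $\sigma$ for a stationary policy of Player 2. For a unit vector $\lambda$, put
$$v(\theta,\lambda)=\inf_{x}\inf_\sigma\liminf_{t\to\infty}\langle\lambda,\mathbb E^x_{\theta,\sigma}\bar{\mathbf r}_t\rangle,\qquad v^\star(\lambda)=\sup_{\theta\in\Theta}v(\theta,\lambda).$$
For $s\notin T$, let $\lambda_s$ be the unit vector from $s$ towards $\Pi_T(s)$. The error of the class is the smallest $\varepsilon_{\mathrm{approx}}\ge0$ such that
$$\langle\lambda_s,\Pi_T(s)\rangle-v^\star(\lambda_s)\le\varepsilon_{\mathrm{approx}}\qquad\text{for all }s\notin T.$$

**Assumption 2 (Regularity).** $\|\mathbf R\|\le R_{\max}$. The target $T$ is non-empty, closed and convex. The set $\Theta$ is compact and convex, and $\phi$ is bounded and measurable.

Define $\|a\|_*=\sup_{x,u,u'}\langle a,\phi(x,u)-\phi(x,u')\rangle$. The *logit range* $\Lambda$ is the diameter of $\Theta$ in this seminorm. Note that $\pi_\theta/\pi_{\theta'}\le e^{\|\theta-\theta'\|_*}\le e^\Lambda$.

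## 3. What does a frozen policy reveal?

We show that a single quantity measures both how distinguishable two parameters are and how far the gain is from being affine between them. Let $P_{\theta,\sigma}$ be the kernel on $X$ induced by $(\pi_\theta,\sigma)$.

**Assumption 3 (Uniform ergodicity).** There are a measurable $V:X\to[1,\bar V]$ and constants $\bar V,b<\infty$, $\beta\in(0,1)$, $m\in\mathbb N$ and $\delta>0$ such that, for every $\theta$ and $\sigma$,
$$P_{\theta,\sigma}V\le(1-\beta)V+b\mathbf 1_C,\qquad P^m_{\theta,\sigma}(\cdot\mid x)\ge\delta\nu(\cdot)\quad(x\in C).$$
The probability measure $\nu$ may depend on $(\theta,\sigma)$.

This is Assumption 2 of Misra et al. (2025) with two additions: $V$ is bounded, and $m,\delta$ are common to all policies. For $C=X$ it is a uniform Doeblin condition. We do not need their assumption on relative value functions.

**Lemma 4 (Poisson equation).** *Under Assumption 3 there is $M\ge1$, depending only on $\beta,\bar V,m,\delta$, with the following properties. From any history, while Player 1 uses policies of the class, the time to reach $C$ has mean at most $M$ and a uniformly geometric tail. Each kernel $P=P_{\theta,\sigma}$ has a unique invariant probability $\rho$, and for every bounded measurable $f$ there is $h$ with*
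$$h-Ph=f-\rho(f),\quad\rho(h)=0,\quad\mathrm{sp}(h)\le M\,\mathrm{sp}(f),\quad\rho(h^2)\le M^2\rho(f^2).$$

*Proof.* The drift inequality holds for every action of Player 2. Hence the probability of avoiding $C$ for $n$ consecutive times is at most $\bar V(1-\beta)^n$, which gives the first claim.

Choose $n_0$ with $\bar V(1-\beta)^{n_0}\le1/2$, and put $n_1=n_0+m$ and $\delta'=\delta/(2n_1)$. Splitting on the first visit to $C$ gives $\bar P:=\frac1{n_1}\sum_{j=1}^{n_1}P^j\ge\delta'\nu$ on all of $X$. Thus $\bar P$ contracts spans by the factor $1-\delta'$ and has a unique invariant probability $\rho$. Since $\rho P$ is also $\bar P$-invariant, $\rho P=\rho$, and $\rho$ is the only such probability.

Write $\bar P=\delta'\nu+(1-\delta')P'$. Then $(1-\delta')\rho P'\le\rho$, so for $\rho(f)=0$,
$$\rho\big((\bar Pf)^2\big)=(1-\delta')^2\,\mathrm{Var}_\rho(P'f)\le(1-\delta')\rho(f^2).$$
Put $g=\sum_{n\ge0}\bar P^n(f-\rho(f))$ and $h=\frac1{n_1}\sum_{j=1}^{n_1}\sum_{i<j}P^ig$. Then $h-Ph=g-\bar Pg=f-\rho(f)$, and all claims hold with $M=\max\{2n_1/\delta',\bar V/\beta\}$. ∎

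Until the end of Section 5, Assumptions 2 and 3 are in force, and proofs are written with $R_{\max}=1$ by scaling. We write $A\lesssim B$ if $A\le KB$ with $K$ depending only on $\Lambda$ and $M$.

Fix a unit vector $\lambda$, write $r_t=\langle\lambda,\mathbf r_t\rangle$, and let $J(\theta,\sigma)$ be its stationary mean. By Lemma 4, from any initial state,
$$\Big|\mathbb E_{\theta,\sigma}\sum_{t<N}r_t-NJ(\theta,\sigma)\Big|\le2M,\qquad\text{and so}\qquad v(\theta,\lambda)=\inf_\sigma J(\theta,\sigma).\tag{2}$$

Fix $\theta^\circ\in\Theta$. Let $F(x)$ be the covariance matrix of $\phi(x,u)$ under $\pi_{\theta^\circ}(\cdot\mid x)$, and let $\iota_a(x)=a^\top F(x)a$. For $\theta,\theta'\in\Theta$ and $a=\theta-\theta'$ we have $\iota_a\le\Lambda^2$. At each state, for every function $g$ on $U^1$,
$$\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\lesssim\iota_a\lesssim B_{\theta,\theta'}:=-\log\sum_u\sqrt{\pi_\theta(u)\pi_{\theta'}(u)},\tag{3}$$
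$$|\pi_\theta(g)-\pi_{\theta'}(g)|^2\lesssim\iota_a\,\pi_{\theta'}(g^2),\tag{4}$$
$$\big|\pi_\theta(g)-\pi_{\theta'}(g)-\langle a,\mathrm{Cov}_{\pi_{\theta'}}(\phi,g)\rangle\big|\lesssim\iota_a\max|g|.\tag{5}$$
To see this, move along the segment from $\theta'$ to $\theta$, which lies in $\Theta$. The second derivative of the log-partition function is the variance of $\xi=\langle a,\phi\rangle$, which is within a factor $e^\Lambda$ of $\iota_a$. Both divergences in (3) are second differences or Taylor remainders of that function. The first two derivatives of the mean of $g$ are $\mathrm{Cov}(\xi,g)$ and $\mathbb E[(\xi-\mathbb E\xi)^2(g-\mathbb Eg)]$, which gives (4) and (5).

Now fix $\sigma$, write $P_\theta$ and $\rho_\theta$ for the kernel and its invariant law, and define
$$\Delta(\theta,\theta')=\rho_\theta(\iota_{\theta-\theta'}).$$

**Lemma 5 (Geometry of the class).** *Let $f:X\to[0,1]$ be measurable and let $\theta,\theta',\theta'',\hat\theta\in\Theta$.*

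*(a) From every initial state, $\mathbb E_\theta\exp\big\{M^{-1}\big(\tfrac N2\rho_\theta(f)-\sum_{t<N}f(x_t)\big)\big\}\le2$.*

*(b) We have $\Delta(\theta,\theta')\lesssim\Delta(\theta',\theta)$, and*
$$\rho_\theta(f)\lesssim\rho_{\theta'}(f)+\Delta(\theta,\theta'),\qquad\Delta(\theta,\theta'')\lesssim\Delta(\theta,\theta')+\Delta(\theta',\theta'').$$

*(c) There is $g\in\mathbb R^d$, depending on $\hat\theta$ and $\sigma$ but not on $\theta$, with*
$$\big|J(\theta,\sigma)-J(\hat\theta,\sigma)-\langle g,\theta-\hat\theta\rangle\big|\lesssim\Delta(\hat\theta,\theta).$$
*Moreover, $J(\cdot,\sigma)$ is Lipschitz, uniformly in $\sigma$.*

*Proof.* (a) Shift the Poisson solution $h$ for $f$ into $[0,M]$, and put $w=1-h/(2M)\in[\frac12,1]$. Then
$$P_\theta w=w+\frac{f-\rho_\theta(f)}{2M}\le w\exp\Big\{\frac fM-\frac{\rho_\theta(f)}{2M}\Big\}.$$
So the exponential in (a), multiplied by $w(x_N)$, is a supermartingale in $N$.

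(b) Apply (1) to the laws of $N$ steps under $\theta'$ and $\theta$, with the exponent from (a). Divide by $N$, let $N\to\infty$ and use (3). This gives $\rho_\theta(f)\lesssim\rho_{\theta'}(f)+\Delta(\theta',\theta)$, which extends by scaling to $0\le f\lesssim1$. Taking $f=\iota_{\theta-\theta'}$ proves the approximate symmetry, and hence the first displayed inequality. For the second, use $\iota_{\theta-\theta''}\le2\iota_{\theta-\theta'}+2\iota_{\theta'-\theta''}$ and apply the first with $f=\iota_{\theta'-\theta''}$.

(c) We apply the perturbation identity of Schweitzer (1968) twice. Let $h$ solve the Poisson equation for the mean reward under $\hat\theta$. Let $Q(x,u)$ be the expectation of $r_t+h(x_{t+1})$ given $x_t=x$ and $u^1_t=u$, so that $|Q|\lesssim1$. Put
$$e(x)=\sum_u\big(\pi_\theta-\pi_{\hat\theta}\big)(u\mid x)\,Q(x,u).$$
Invariance of $\rho_\theta$ gives $J(\theta,\sigma)-J(\hat\theta,\sigma)=\rho_\theta(e)$. By (4), $e^2\lesssim\iota_{\theta-\hat\theta}$, which proves the Lipschitz claim. By (5), $\rho_{\hat\theta}(e)$ differs from $\langle g,\theta-\hat\theta\rangle$ by $\lesssim\Delta(\hat\theta,\theta)$, where $g=\rho_{\hat\theta}(\mathrm{Cov}_{\pi_{\hat\theta}}(\phi,Q))$.

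It remains to compare $\rho_\theta(e)$ with $\rho_{\hat\theta}(e)$. Let $h_e$ solve the Poisson equation for $e$ under $\hat\theta$, so that $|h_e|\lesssim1$. By (4) and the Cauchy–Schwarz inequality,
$$|\rho_\theta(e)-\rho_{\hat\theta}(e)|^2=\big|\rho_\theta\big((P_\theta-P_{\hat\theta})h_e\big)\big|^2\lesssim\Delta(\theta,\hat\theta)\,\rho_\theta\big(P_{\hat\theta}h_e^2\big).$$
By (b) and Lemma 4,
$$\rho_\theta(P_{\hat\theta}h_e^2)\lesssim\rho_{\hat\theta}(h_e^2)+\Delta(\hat\theta,\theta)\lesssim\rho_{\hat\theta}(e^2)+\Delta(\hat\theta,\theta)\lesssim\Delta(\hat\theta,\theta).$$
Together with the approximate symmetry of $\Delta$, this proves (c). ∎

The next lemma is the standard covering bound on mutual information (Yang and Barron, 1999).

**Lemma 6 (Information in a cycle).** *Let $\theta$ have any law on $\Theta$, and let $\omega$ be the public history of $L$ steps of $\pi_\theta$, from a given state, against any strategy of Player 2. Then*
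$$I(\theta;\omega)\le d\log\big(1+2\Lambda\sqrt{L/d}\big)+d/8 .$$

*Proof.* By the volume argument, $\Theta$ has an $\eta$-net in $\|\cdot\|_*$ with at most $(1+2\Lambda/\eta)^d$ points. If $\|\theta-\theta'\|_*\le\eta$, then $\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le\eta^2/8$ at every state. The information is at most the mean relative entropy from the law of $\omega$ under $\theta$ to the uniform mixture over the net. This is at most $d\log(1+2\Lambda/\eta)+L\eta^2/8$. Take $\eta=\sqrt{d/L}$. ∎

## 4. Algorithm

The algorithm of this section is for Player 2. It divides a cycle into *epochs*, and in each epoch it plays a near-best response to the posterior mean $\hat\theta$ of the hidden parameter. Since $\Theta$ is convex, $\hat\theta$ belongs to $\Theta$. Since the length of an epoch is fixed at its start, the linear term in Lemma 5(c) averages to zero.

Each change of response has a cost of order one, so we must count the epochs. Information alone does not count them. A remote parameter with small posterior mass contributes variance, but refuting it yields little information. We therefore also use the log-determinant of the posterior covariance, a potential that appears in Hamidi and Bayati (2023). Counting policy changes by a determinant is an idea of Abbasi-Yadkori et al. (2011).

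We first choose coordinates. Let $\mathcal S$ be the closure of the set of differences $\phi(x,u)-\phi(x,u')$. We may assume that $\mathcal S$ spans $\mathbb R^d$. Otherwise, projecting $\theta$ and $\phi$ onto its span changes no policy and lowers $d$, and the bound we seek, $d\log(1+L/d)$, increases with $d$. (If the span is trivial, there is only one policy and (2) suffices.)

By Kiefer and Wolfowitz (1960), a compact spanning set $\mathcal S\subset\mathbb R^d$ carries a probability measure whose second-moment matrix $G$ satisfies $s^\top G^{-1}s\le d$ on $\mathcal S$. In coordinates where $G$ is the identity,
$$\operatorname{tr}F(x)\le d,\qquad\|\theta-\theta'\|\le\Lambda\quad(\theta,\theta'\in\Theta).$$
For a law $\mu$ on $\Theta$ with covariance $\Sigma$, define $\Phi(\mu)=\log\det(\mathrm{Id}+L\Sigma)$. Since $\operatorname{tr}\Sigma\le\Lambda^2$,
$$0\le\Phi(\mu)\le d\log(1+\Lambda^2L/d).\tag{6}$$

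**Lemma 7 (One epoch).** *Let $\theta\sim\mu$, with mean $\hat\theta$, and let Player 2 use $\sigma$ for $N$ steps from a given state. Let $\mu'$ be the resulting posterior and $I$ the mutual information between $\theta$ and these steps. Put*
$$j=\int\Delta(\hat\theta,\theta)\,\mu(d\theta),\qquad\bar\jmath=j+d/L,\qquad\Psi=\Phi(\mu)-\mathbb E\,\Phi(\mu').$$
*Then $\Psi\ge0$, and there is a constant $K_0\ge1$, depending only on $\Lambda$ and $M$, such that*
$$\mathbb E\sum_{t<N}r_t\le NJ(\hat\theta,\sigma)+K_0(1+Nj),\tag{7}$$
$$Nj\le K_0\big(1+I+N\bar\jmath\,\Psi\big).\tag{8}$$

*Proof.* Inequality (7) follows by integrating (2) and Lemma 5(c) over $\mu$.

For (8), we firstly show that a posterior sample is close to the true parameter, by a change of measure as in Zhang (2006). Let $\omega$ be the data and $p_\theta=\prod_{t<N}\pi_\theta(u^1_t\mid x_t)$. Draw $\theta'$ from $\mu'$, independently of $\theta$ given $\omega$. Compare the law of $(\theta,\omega,\theta')$ with the reference law under which $\theta'\sim\mu$ is independent of $(\theta,\omega)$. Their relative entropy is $I$. With $f=\iota_{\theta-\theta'}/(1+\Lambda^2)$, put
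$$Z_1=\tfrac12\log\frac{p_{\theta'}}{p_\theta}+\sum_{t<N}B_{\theta,\theta'}(x_t),\qquad Z_2=\frac1M\Big(\frac N2\rho_\theta(f)-\sum_{t<N}f(x_t)\Big).$$
Under the reference law, $\mathbb Ee^{Z_1}=1$ by successive conditioning, and $\mathbb Ee^{Z_2}\le2$ by Lemma 5(a). Under the true law, (1) therefore gives $\mathbb EZ_1\le I$ and $\mathbb EZ_2\le I+\log2$.

Given $\omega$, the parameters $\theta$ and $\theta'$ are exchangeable, so $\mathbb E\log(p_{\theta'}/p_\theta)=0$. Hence (3) gives $\mathbb E\sum_tf(x_t)\lesssim I$, and the bound on $Z_2$ gives
$$N\,\mathbb E\Delta(\theta,\theta')\lesssim1+I .$$

Secondly, let $\hat\theta'$ be the mean of $\mu'$. The function $\Delta(\theta,\cdot)$ is a convex quadratic and $\mathbb E[\theta'\mid\theta,\omega]=\hat\theta'$. Thus $\mathbb E\Delta(\theta,\hat\theta')\le\mathbb E\Delta(\theta,\theta')$, and Lemma 5(b) gives
$$Nj\lesssim N\,\mathbb E\Delta(\hat\theta,\hat\theta')+1+I.\tag{9}$$

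Lastly, put $\hat F=\rho_{\hat\theta}(F)$, $A=\Sigma+\mathrm{Id}/L$ and $W=\mathbb E(\hat\theta'-\hat\theta)(\hat\theta'-\hat\theta)^\top$. The expected posterior covariance is $\Sigma-W$. Concavity of $\log\det$ gives $\Psi\ge\operatorname{tr}(A^{-1}W)\ge0$. Also $j=\operatorname{tr}(\Sigma\hat F)$, so $\operatorname{tr}(A\hat F)\le\bar\jmath$. Therefore
$$\mathbb E\Delta(\hat\theta,\hat\theta')=\operatorname{tr}(\hat FW)\le\operatorname{tr}(A\hat F)\operatorname{tr}(A^{-1}W)\le\bar\jmath\,\Psi .$$
Substituting in (9) proves (8). ∎

By (2), the Lipschitz property in Lemma 5(c) and compactness of $\Theta$, some finite list of stationary policies contains, for every $\hat\theta$, one with $J(\hat\theta,\sigma)\le v^\star(\lambda)+1/L$. Choosing from this list makes the following procedure measurable.

> **Algorithm 1: Player 2's response during one cycle**
>
> *Input:* a direction $\lambda$, and the law $\mu$ of the parameter given the public history.
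>
> Repeat until $L$ steps have been played:
> 1. Let $\hat\theta$ be the mean of $\mu$. Take the first listed $\sigma$ with $J(\hat\theta,\sigma)\le v^\star(\lambda)+1/L$.
> 2. Compute $\bar\jmath$ as in Lemma 7. Let $N$ be the smaller of $\lceil2K_0/\bar\jmath\rceil$ and the number of steps left.
> 3. Play $\sigma$ for $N$ steps, then replace $\mu$ by the posterior.
>
> Then play any fixed action until the next cut time.

## 5. Analysis of the optimal error

We first prove the general bounds (Theorem 8), and then compute the leading constant for independent states (Theorem 10).

**Theorem 8 (Optimal error).** *Let Assumptions 2 and 3 hold. There is a constant $K$, depending only on $\Lambda,\beta,\bar V,m,\delta$, such that for every $L\ge1$,*
$$\varepsilon_{\mathrm{approx}}-KR_{\max}\frac dL\log\Big(1+\frac Ld\Big)\le\varepsilon^\star(L)\le\varepsilon_{\mathrm{approx}}.$$

*Proof.* Firstly, we show that for every $\lambda$, prior and initial state, Player 2 can ensure
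$$\mathbb E\sum_{t<L}\big(r_t-v^\star(\lambda)\big)\le c_L,\tag{10}$$
with $c_L\lesssim d\log(1+L/d)$. For $L<d$ the trivial bound $2L$ suffices. Let $L\ge d$, and use Algorithm 1.

We have $\bar\jmath\le\Lambda^2+1$, so every epoch satisfies $N\bar\jmath\le2K_0+\bar\jmath\lesssim1$. By (7), the left side of (10) is therefore $\lesssim$ the expected number of epochs. Every epoch except possibly the last has $N\bar\jmath\ge2K_0$. Adding $Nd/L$ to both sides of (8), we obtain for such an epoch
$$1\lesssim I+\Psi+Nd/L .$$
Sum over the epochs and take expectations. By the chain rule, the terms $I$ add up to the information in all $L$ steps, which Lemma 6 bounds. The terms $\Psi$ telescope and are bounded by (6). The terms $Nd/L$ add up to $d$. Hence the expected number of epochs is $\lesssim d\log(1+L/d)$, which proves (10).

Secondly, we show that any bound of the form (10), with $c_L\ge0$, implies
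$$\varepsilon^\star(L)\ge\varepsilon_{\mathrm{approx}}-(c_L+2M)/L.\tag{11}$$
Fix an $L$-cycle strategy that $\varepsilon$-approaches $T$, a point $s\notin T$, and $\lambda=\lambda_s$. At each cut time, Player 2 takes as prior the conditional law of the new parameter given the public history, and enforces (10). This defines a strategy recursively over the cycles.

By Lemma 4, a cycle lasts at most $M$ further steps in expectation. Its sum of $r_t-v^\star(\lambda)$ thus has conditional mean at most $c_L+2M$. At most $\lceil t/L\rceil$ cycles start before time $t$, and the last of them extends beyond $t$ by at most $L+M$ steps in expectation. Hence
$$\limsup_t\mathbb E\langle\lambda,\bar{\mathbf r}_t\rangle\le v^\star(\lambda)+(c_L+2M)/L .$$
Convexity of $T$ gives $D(y,T)\ge\langle\lambda,\Pi_T(s)\rangle-\langle\lambda,y\rangle$ for all $y$. Fatou's lemma gives $\limsup_t\mathbb ED(\bar{\mathbf r}_t,T)\le\varepsilon$. Taking the supremum over $s$ proves (11). Since $d\log(1+L/d)\ge\log2$, the lower bound follows.

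Lastly, we prove the upper bound by the standard device of holding a policy over long windows. Fix $\theta$, $\lambda$ and a discount factor $\gamma<1$. Let $\sigma$ be a stationary policy minimizing the discounted sum of $r_t$ against $\pi_\theta$, which exists because $U^2$ is finite. By the Poisson equation, its discounted value is $J(\theta,\sigma)/(1-\gamma)+w$ with $|w|\le2M$. Bellman's equation then gives, whatever Player 2 does,
$$\mathbb E[r_t+w(x_{t+1})\mid\text{history}]\ge v(\theta,\lambda)+w(x_t)-2M(1-\gamma).$$
Sum over a block of cycles during which $\theta$ is held, and let $\gamma\to1$. The sum of $r_t-v(\theta,\lambda)$ over the block has conditional mean at least $-4M$.

Use blocks of $n$ cycles, fix $\eta>0$, and put $\varepsilon=\varepsilon_{\mathrm{approx}}+\eta+4M/(nL)$. If the current average $s$ is outside $T$, hold a parameter with $v(\theta,\lambda_s)\ge v^\star(\lambda_s)-\eta$. Finitely many parameters suffice, because $v$ is Lipschitz in $\lambda$. If $s\in T$, hold any parameter.

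Let $T^\varepsilon$ be the closed $\varepsilon$-neighborhood of $T$ and $p=\Pi_{T^\varepsilon}(s)$. If $s\notin T^\varepsilon$, then $p=\Pi_T(s)-\varepsilon\lambda_s$. The length $\ell\ge nL$ and total reward $\mathbf G$ of the block therefore satisfy $\mathbb E\langle\lambda_s,\mathbf G-\ell p\rangle\ge0$, conditionally on the past.

Let block $i$ end at time $t_i$, and put $D_i=t_iD(\bar{\mathbf r}_{t_i},T^\varepsilon)$. Expanding $D_i^2\le\|t_{i-1}(s-p)+\mathbf G-\ell p\|^2$ gives $\mathbb E[D_i^2\mid\text{past}]\le D_{i-1}^2+c$ for a constant $c$, since $p$ is bounded and $\ell$ has bounded second moment. Thus $D_i^2/i^2+c\sum_{l>i}l^{-2}$ is a nonnegative supermartingale whose mean tends to zero, and $D_i/i\to0$ almost surely. We also have $t_i\ge i$, and $(t_i-t_{i-1})/i\to0$ by the Borel–Cantelli lemma. Hence the strategy $\varepsilon$-approaches $T$. Let $n\to\infty$ and $\eta\to0$. ∎

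The factor $d\log(1+L/d)$ is due entirely to secrecy.

**Corollary 9 (Public parameters).** *Under Assumptions 2 and 3, suppose that an $L$-cycle strategy computes its parameter from the public history, as the algorithm of Misra et al. (2025) does. If it $\varepsilon$-approaches $T$, then $\varepsilon\ge\varepsilon_{\mathrm{approx}}-(4M+1)R_{\max}/L$.*

*Proof.* Every prior is a point mass, so (2) gives (10) with $c_L=2M+1$. Apply the proof of (11). ∎

For independent states, the leading constant involves neither the features nor the logit range. Let
$$S=\sup_{x,u,u',u^2}\|\mathbf R(x,u,u^2)-\mathbf R(x,u',u^2)\|.$$

**Theorem 10 (Leading constant).** *Let Assumptions 2 and 3 hold, and suppose that $P(\cdot\mid x,u^1,u^2)$ does not depend on $(x,u^1,u^2)$. Then*
$$\limsup_{L\to\infty}\frac L{\log L}\big(\varepsilon_{\mathrm{approx}}-\varepsilon^\star(L)\big)\le\frac{Sd}2 .$$

*Proof.* Let $\hat\theta_t$ be the posterior mean at step $t$ of a cycle, and let $\bar\pi_t$ be the posterior mean of $\pi_\theta(\cdot\mid x_t)$. Player 2 minimizes the expected current reward against $\pi_{\hat\theta_t}(\cdot\mid x_t)$. For $t\ge1$ the state $x_t$ is independent of $\hat\theta_t$, so
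$$\mathbb Er_t\le v^\star(\lambda)+S\,\mathbb E\,\mathrm{TV}(\bar\pi_t,\pi_{\hat\theta_t}).\tag{12}$$

Firstly, we bound this distance by a relative entropy, with no square root. We use the logarithmic pooling identity (Heskes, 1998). The posterior geometric mean of $\pi_\theta(u\mid x_t)$ equals $e^{-\Gamma}\pi_{\hat\theta_t}(u\mid x_t)$, where $\Gamma\ge0$ is the Jensen gap of the log-partition function. The arithmetic mean is at least as large, so $\bar\pi_t\ge e^{-\Gamma}\pi_{\hat\theta_t}$. Writing $\mathbb E_t$ for the posterior expectation,
$$\mathrm{TV}(\bar\pi_t,\pi_{\hat\theta_t})\le\Gamma\le\Gamma+\mathrm{KL}(\bar\pi_t\|\pi_{\hat\theta_t})=\mathbb E_t\,\mathrm{KL}(\bar\pi_t\|\pi_\theta).\tag{13}$$

Secondly, we reverse the arguments of the relative entropy. Fix $\eta>0$, and let $E_t$ be the event that $|\log(\pi_\theta/\bar\pi_t)|>\eta$ for some action. For $y\ge e^{-\eta}$, comparing second derivatives gives $y-1-\log y\le e^\eta(y\log y-y+1)$. Since $\mathrm{KL}(\bar\pi_t\|\pi_\theta)\le\Lambda$ always,
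$$\mathrm{KL}(\bar\pi_t\|\pi_\theta)\le e^\eta\,\mathrm{KL}(\pi_\theta\|\bar\pi_t)+\Lambda\mathbf 1_{E_t}.\tag{14}$$
By the chain rule and Lemma 6, $\sum_{t<L}\mathbb E\,\mathrm{KL}(\pi_\theta\|\bar\pi_t)\le\frac d2\log L+O(1)$.

Lastly, we bound $\sum_t\mathbb P(E_t)$. Partition $\Theta$ into finitely many cells of $\|\cdot\|_*$-diameter at most $\eta/2$, and let $Y$ be the cell of $\theta$. The conditional law $\pi^Y_t$ of $u^1_t$, given the public history and $Y$, is within a factor $e^{\eta/2}$ of $\pi_\theta$. On $E_t$ we therefore have $\mathrm{TV}(\pi_t^Y,\bar\pi_t)\ge p_{\min}(1-e^{-\eta/2})$, where $p_{\min}>0$ is the infimum of all action probabilities in the class. The sum $\sum_t\mathbb E\,\mathrm{KL}(\pi^Y_t\|\bar\pi_t)$ is at most the entropy of $Y$. By Pinsker's inequality, $\sum_t\mathbb P(E_t)$ is bounded independently of $L$ and the prior.

Combining (12)–(14) gives (10) with $c_L=e^\eta S\frac d2\log L+O(1)$. Apply (11) and let $\eta\to0$. ∎

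## 6. Examples

We construct games in which every parameter has the same value, while uncertainty about the parameter earns a reward. One objective is enough.

**Theorem 11 (Tightness).**

*(a) There is an absolute constant $c_0>0$ such that, for every $d$, some game with $|U^1|=3$, $|U^2|=2$, $\Lambda=1$ and $R_{\max}=2$ satisfies*
$$\varepsilon^\star(L)\le\varepsilon_{\mathrm{approx}}-c_0\frac dL\log\Big(1+\frac Ld\Big)\qquad\text{for all }L\ge1 .$$
*It satisfies Assumptions 2 and 3 with constants independent of $d$, and all the assumptions of Misra et al. (2025).*

*(b) For every $d$ and $\eta>0$, some game as in Theorem 10 has $S=1$ and*
$$\liminf_{L\to\infty}\frac L{\log L}\big(\varepsilon_{\mathrm{approx}}-\varepsilon^\star(L)\big)\ge(1-\eta)\frac d2 .$$

*In both cases the target can be approached by a stationary policy outside the class.*

*Proof.* Firstly, we define the game for (b). Fix $a\in(0,1]$ and an integer $n>e^a$, and put
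$$p(z)=\frac{e^z}{n+e^z},\qquad p_\pm=p(\pm a),\qquad c=p_-(1-p_-),\qquad g(q)=c\log\frac{nq}{1-q}.$$
Then $p_+<1/2$, $g(p(z))=cz$ and $g'(p_-)=1$. On $[p_-,p_+]$,
$$-g''\ge\kappa:=c(1-2p_+)/p_+^2 .$$
Let $w=1-g'(p_+)\in(0,1)$.

At each time, including $t=0$, the state $x=(i,s,y)$ is drawn afresh with independent components. The index $i$ is uniform on $\{1,\dots,d\}$, the sign $s$ is uniform on $\{\pm1\}$, and $y$ has density $-g''/w$ on $[p_-,p_+]$. We take $C=X$.

Player 1 has one special action and $n$ others. Let $\xi$ be the indicator of the special action. Set $\phi(x,u)=\xi se_i$ and $\Theta=[-a,a]^d$, so that $\Lambda=2a$ and $\xi=1$ has probability $p(s\theta_i)$. Player 2 chooses $u^2\in\{0,1\}$, and the reward is
$$R=-ca+(\xi-p_-)-w\,u^2(\xi-y).$$
It satisfies $|R|\le2$ and $S=1$.

Suppose that $\xi=1$ has probability $q\in[p_-,p_+]$, not depending on $y$. Player 2's best response is $u^2=\mathbf 1\{q>y\}$. By Taylor's formula, the resulting mean reward is
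$$-ca+(q-p_-)+\int_{p_-}^q(q-y)g''(y)\,dy=g(q).\tag{15}$$
Hence $v(\theta,1)=\mathbb E\,g(p(s\theta_i))=\mathbb E\,cs\theta_i=0$ for every $\theta$.

Let $r^\star$ be the mean reward when $\xi=u^2=1$, and put $T=[r^\star,\infty)$. Always playing the special action guarantees $r^\star$. Conversely, $u^2\equiv1$ holds every strategy to at most $r^\star$.

Secondly, let Player 1 draw a fresh parameter in each cycle, with independent coordinates of density $a^{-1}\cos^2(\pi z/2a)$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. The first $t$ steps of a cycle carry Fisher information at most $tp_+/d$ about $\theta_i$, whatever Player 2 does.

The van Trees inequality (Gill and Levit, 1995) states that, for such a prior vanishing at its endpoints, every estimator has mean squared error at least the reciprocal of the sum of the prior information and the mean information in the data. Applying it conditionally on the other coordinates gives
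$$\mathbb E\,\mathrm{Var}(\theta_i\mid\text{first }t\text{ steps})\ge\big(tp_+/d+\pi^2/a^2\big)^{-1}.$$

Let $q_t$ be the posterior mean of $p(s\theta_i)$ at step $t$, which does not depend on the current $y$. We use (15), then strong concavity together with $\mathbb E\,g(p(s\theta_i))=0$, and then $p'\ge c$ on $[-a,a]$. This gives
$$\mathbb Er_t\ge\mathbb E\,g(q_t)\ge\frac\kappa2\,\mathbb E\big(p(s\theta_i)-q_t\big)^2\ge\frac\chi2\cdot\frac d{t+t_0d},$$
where $\chi=(c/p_+)^3(1-2p_+)$ and $t_0=\pi^2/(a^2p_+)\ge1$. Thus, conditionally on everything before its first state, a cycle has mean reward per step at least
$$\gamma_L:=\frac\chi2\cdot\frac dL\log\Big(1+\frac L{t_0d}\Big).$$
The strong law for bounded martingale differences gives $\liminf_t\bar r_t\ge\gamma_L$ almost surely. In particular $r^\star\ge\gamma_L>0$, so $\varepsilon_{\mathrm{approx}}=r^\star$ and $\varepsilon^\star(L)\le\varepsilon_{\mathrm{approx}}-\gamma_L$. As $n\to\infty$ we have $\chi\to e^{-6a}$. Taking $a$ small and then $n$ large proves (b).

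Lastly, for (a), take $a=1/2$ and $n=2$, and split each round into two steps. In state $(A,x)$, Player 2 chooses a bit $o$, the reward and features are zero, and the next state is $(B,x,o)$. There Player 1 acts with the features above and receives $R$ with $u^2$ replaced by $o$. The next state is $(A,x')$ with $x'$ fresh. The game starts in an $A$-state with $x$ fresh. Let $C$ be the set of $A$-states, and let $T=[r^\star/2,\infty)$.

Assumption 3 holds with $V=1$ on $C$, $V=2$ elsewhere, $\beta=1/2$, $b=3/2$, $m=2$ and $\delta=1$. Now $v(\theta,1)=0$, $\varepsilon_{\mathrm{approx}}=r^\star/2$, and a cycle contains $\ell=\lceil L/2\rceil$ rounds. The same strategy guarantees $\gamma_\ell/2$. By concavity of the logarithm, and since $\ell\le L$,
$$\frac{\gamma_\ell}2\ge\frac\chi{4t_0}\cdot\frac d\ell\log\Big(1+\frac\ell d\Big)\ge\frac\chi{4t_0}\cdot\frac dL\log\Big(1+\frac Ld\Big).$$

It remains to check Assumption 7 of Misra et al. (2025). It is met if, for each $\theta$ and $\lambda=\pm1$, there is a uniformly bounded $h$ with
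$$\sum_{u^1}\pi_\theta(u^1\mid\cdot)\min_{u^2}[\lambda R+Ph]\ge v(\theta,\lambda)+h .$$
Let $\bar R(x,o)$ be the mean reward under $\pi_\theta$ in state $(B,x,o)$. Then $v:=v(\theta,\lambda)=\frac12\mathbb E_x\min_o\lambda\bar R(x,o)$. The functions $h(B,x,o)=\lambda\bar R(x,o)-v$ and $h(A,x)=\min_oh(B,x,o)-v$ give equality. ∎

If the target in (a) is replaced by $[\gamma_\ell/2,\infty)$, an $L$-cycle strategy approaches it exactly although $\varepsilon_{\mathrm{approx}}>0$. Blackwell's condition for the policy class is therefore not necessary for approachability.

**Remark 12 (Convexity is needed).** Consider matching pennies with one state, $u^1,u^2\in\{\pm1\}$, $R=u^1u^2$, $\phi(u)=u$ and $T=[0,\infty)$. Let $\Theta=\{-a,a\}$ with $a=1/(2\sqrt L)$, so that $\varepsilon_{\mathrm{approx}}=\tanh a$. Draw the sign uniformly in each cycle. The two policies have relative entropy $2a\tanh a\le2a^2$. By Pinsker's inequality, the laws of their first $t\le L$ steps are within $a\sqrt t\le1/2$ in total variation. Every step therefore has mean reward at least $-\frac12\tanh a$. Hence $\varepsilon_{\mathrm{approx}}-\varepsilon^\star(L)\ge\frac12\tanh a$, which is of order $L^{-1/2}$, and Theorem 8 fails without convexity of $\Theta$.

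## 7. Conclusions

In uniformly ergodic games with a compact convex parameter set, the return-set term in the guarantee of Misra et al. (2025) can be removed when the model is known. The policy-class term can be reduced by order $(d/L)\log(1+L/d)$ in suitable games, and never by more. With the other constants fixed, a reduction by a fixed amount thus requires cycles of length $O(d)$ or a different policy class.

Our general bound does not cover unbounded Lyapunov functions, or smallness constants that vary with the policy. Our estimates also allow its constant to grow exponentially with the logit range, and we have identified the sharp constant only for independent states. It remains open whether the logarithm can occur in a fixed game with finitely many states.
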